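\documentclass[10pt,reqno]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dmin}{\mathrm{d}_{\min}}
\DeclareMathOperator{\osc}{osc}

\title{A Short Generalization Analysis of Message Passing Neural Networks
on Large Random Graphs, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing neural networks (MPNNs) are often trained on a small number of
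large graphs. To explain why this works, Maskey, Levie, Lee and Kutyniok gave a
uniform convergence theorem for Lipschitz MPNNs on random graphs and deduced a
generalization bound. We prove their convergence theorem in full, with a better
rate, by an elementary argument that needs no concentration inequality. Their
generalization bound cannot be proved as stated: we refute it with one-layer
networks on complete graphs. We prove in a few lines a corrected bound for all
Lipschitz MPNNs, in which the term that decays with the graph size is no longer
divided by the number of training graphs. We show that this change is necessary.
The original bound is recovered when the graphs are large relative to the
training set, and for finite families of networks.
\end{abstract}

\section{Introduction}

Molecules, meshes and social networks are naturally recorded as graphs with
features on their nodes. A \emph{message passing neural network (MPNN)}
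processes such data in layers. In each layer, every node averages messages from
its neighbors and uses the result to update its own feature. A final average
over the nodes gives a prediction for the graph.

In graph classification, a network $\Theta$ is chosen from a class $\cH$ after
seeing $m$ labeled graphs. Its average loss $R_{\rm emp}(\Theta)$ on these
graphs is a reliable estimate of its expected loss $R_{\rm exp}(\Theta)$ when
the \emph{uniform generalization error}
\[
GE(\cH)=\sup_{\Theta\in\cH}\big|R_{\rm emp}(\Theta)-R_{\rm exp}(\Theta)\big|
\]
is small. Maskey, Levie, Lee and Kutyniok \cite{MLLK} study this quantity when
each of $\Gamma$ classes is generated by a kernel $W$ and a signal $f$ on a
space $\chi$ of dimension $D_\chi$. They state two theorems, which we quote in
the notation of Sections \ref{sec:prelim} and \ref{sec:main}. The first
\cite[Theorem 3.1]{MLLK} compares a network on an $N$-node graph with the same
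network on the underlying model:
\begin{equation}\label{eq:oldconv}
\E\sup_{\Theta\in\Lip_{L,B}}\big|\Theta_G^P(\mathbf f)-\Theta_W^P(f)\big|^2
\le C'\big(1+\|f\|_\infty^2+L_f^2\big)\frac{\log N}{N^{1/(D_\chi+1)}}
+\mathcal O(N^{-1}).
\end{equation}
The second, their main theorem \cite[Theorem 3.3]{MLLK}, asserts that
\begin{equation}\label{eq:oldgen}
\begin{aligned}
\E\big[GE(\Lip_{L,B})^2\big]\le{}&\frac{2^\Gamma 8\pi\|\cL\|_\infty^2}{m}
+\frac{2^\Gamma L_\cL^2C}{m}\sum_j\gamma_j\big(1+\|f^j\|_\infty^2+L_{f^j}^2\big)\\
&\qquad\cdot\E_{N\sim\nu}\Big[\frac1N+\frac{1+\log N}{N^{1/(D_{\chi^j}+1)}}
+\mathcal O\big(e^{-N}N^{3T-\frac32}\big)\Big],
\end{aligned}
\end{equation}
where neither $C$ nor the $\mathcal O$-term depends on $m$. The purpose of this
paper is to replace their analysis by a short one.

\subsection{Validity of the Original Bound}

Inequality \eqref{eq:oldgen} is false in general, so we do not prove it at full
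strength. Its right-hand side is $\mathcal O(1/m)$ for any fixed learning
problem. Proposition \ref{prop:false} gives a problem that meets all the
hypotheses and whose left-hand side is at least a constant times $m^{-2/3}$.

The gap is in the proof of \cite[Theorem C.7]{MLLK}. There, a quantity of the
form $\E\sup_\Theta(\sum_i\xi_i(\Theta))^2$, with independent centered
$\xi_i(\Theta)$, is evaluated as the variance of a sum of independent variables.
The cross terms have mean zero for each fixed $\Theta$, but they cannot be
discarded under the supremum. This step produces the factor $1/m$ in the second
term of \eqref{eq:oldgen}.

\subsection{Related Work}

Bounds for graph networks that use no generative model were obtained from the
VC-dimension \cite{STH}, Rademacher complexity \cite{GJJ} and PAC-Bayes theory
\cite{LUZ}. Convergence of a fixed network on random graphs is proved in
\cite{KBV} for spectral networks and in \cite{CKTV} for general aggregations.
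The latter treats degree normalization for kernels bounded away from zero.
Node-level generalization in such models is studied in \cite{KV}.

The closest works are \cite{MLLK} and its extension \cite{MKL} to sparse and
noisy graphs. Our overall strategy, a deterministic Lipschitz estimate followed
by a sampling rate, is well established. See \cite{Lev} for the cut distance,
\cite{RJL} for hierarchical transport distances, \cite{WVN} for Lipschitz
estimates under mean aggregation, and \cite{LMDV} for a general framework that
includes the Wasserstein distance on sets.

Our tools are also classical. Avoiding division by an empirical normalizing
constant is a device from self-normalized importance sampling; see
\cite[Theorem 2.1]{APSS}. Upper bounds for empirical measures by partitions, and
lower bounds by the distance to the sample, go back to Dudley \cite{Dud}; see
also \cite{BLG,WB}. A partition is used in \cite[Lemma B.3]{MLLK} as well.
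Separating the class frequencies from the variation within a class follows
\cite{XM,MLLK}. For finite families we use the usual proof of Nemirovski's
inequality \cite{DGVW}.

\subsection{Main Contributions}

We show that on \emph{every} sampled graph, the error of \emph{every} Lipschitz
MPNN is at most an explicit constant times one number: the Wasserstein distance
from the empirical measure of the nodes to their law. No lower bound on the
degrees of the sampled graph is needed. After this, both \eqref{eq:oldconv} and
the following bound use nothing from probability beyond the variance of a
binomial variable.

\begin{theorem}[Informal version of Theorem \ref{thm:gen}(i)]
For $m$ training graphs, with sizes drawn from $\nu$, from $\Gamma$ models of
dimension at most $D_\chi$,
\[
\E\big[GE(\Lip_{L,B})^2\big]\le\frac{\Gamma\|\cL\|_\infty^2}{2m}
+C\,\E_{N\sim\nu}\big[N^{-\frac{2}{D_\chi+2}}\big],
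\]
where $C$ does not depend on the widths or the biases of the networks.
\end{theorem}

We also identify cases in which \eqref{eq:oldgen} does hold, and we give two
lower bounds that limit any repair. We know of no earlier counterexample to
\eqref{eq:oldgen}.

\section{Preliminaries}\label{sec:prelim}

The setting is that of \cite{MLLK}. Every Euclidean space carries the maximum
norm, written $|\cdot|$, and $L_u$ denotes the Lipschitz constant of a map $u$.

\subsection{Message Passing Graph Neural Networks}

\begin{definition}
A \emph{MPNN} $\Theta$ of depth $T$ consists of message functions
$\Phi^{(t)}:\R^{2F_{t-1}}\to\R^{H_{t-1}}$ and update functions
$\Psi^{(t)}:\R^{F_{t-1}+H_{t-1}}\to\R^{F_t}$, for $t=1,\dots,T$. On a graph $G$
with $N$ nodes, weights $w_{ik}$ and features $\mathbf f^{(0)}=\mathbf f$, it
computes
\[
\mathbf f_i^{(t)}=\Psi^{(t)}\bigg(\mathbf f_i^{(t-1)},
\frac{\sum_kw_{ik}\,\Phi^{(t)}(\mathbf f_i^{(t-1)},\mathbf f_k^{(t-1)})}
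{\sum_kw_{ik}}\bigg),
\qquad
\Theta_G^P(\mathbf f)=\frac1N\sum_{i=1}^N\mathbf f_i^{(T)}.
\]
\end{definition}

\subsection{Random Graph Models}

\begin{definition}
Let $(\chi,d)$ be a metric space with a Borel probability measure $\mu$. A
\emph{random graph model} is a kernel $W:\chi^2\to[0,\infty)$ together with a
signal $f:\chi\to\R^{F_0}$. To draw $(G,\mathbf f)$ with $N$ nodes, take
independent $X_1,\dots,X_N\sim\mu$ and set $w_{ik}=W(X_i,X_k)$ and
$\mathbf f_i=f(X_i)$.
\end{definition}

\subsection{Continuous Message Passing Neural Networks}

The degree of $x\in\chi$, and the mean of a function $u$ over the neighbors of
$x$, are
\[
\mathrm d_W(x)=\int W(x,y)\,d\mu(y),\qquad
A_xu=\frac1{\mathrm d_W(x)}\int W(x,y)u(y)\,d\mu(y).
\]
A MPNN acts on the model itself through $f^{(0)}=f$ and
\[
f^{(t)}(x)=\Psi^{(t)}\Big(f^{(t-1)}(x),\,
A_x\,\Phi^{(t)}\big(f^{(t-1)}(x),f^{(t-1)}(\cdot)\big)\Big),
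\qquad \Theta_W^P(f)=\int f^{(T)}d\mu .
\]

\subsection{Data Distribution for Graph Classification Tasks}

Each class $j=1,\dots,\Gamma$ has a model $(W^j,f^j)$ on a space
$(\chi^j,d^j,\mu^j)$. A data point consists of a label $\mathbf y$, equal to $j$
with probability $\gamma_j$, an independent size $N\sim\nu$, and a graph with
$N$ nodes drawn from the model of class $\mathbf y$. The loss
$\cL:\R^{F_T}\times\{1,\dots,\Gamma\}\to[0,\infty)$ is bounded, and is
$L_\cL$-Lipschitz in its first argument. The expectation of
$\cL(\Theta_G^P(\mathbf f),\mathbf y)$ is $R_{\rm exp}(\Theta)$, and its average
over $m$ independent data points is $R_{\rm emp}(\Theta)$.

\section{Convergence and Generalization of MPNNs}\label{sec:main}

Every model is assumed to satisfy the following conditions. They, and the
nonnegativity of $W$, are among the hypotheses of
\cite[Section 3 and Assumption A.10]{MLLK}.
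\begin{enumerate}[(A1)]
\item The space $\chi$ has diameter at most $1$, and for $0<r\le1$ it is covered
by at most $C_\chi r^{-D_\chi}$ balls of radius $r$, where
$D_\chi>0$.\footnote{In \cite{MLLK} this is written for all $r>0$. It has to be
read for $r\le1$, since a covering number is at least $1$.}
In particular $C_\chi\ge1$.
\item The kernel is bounded and $L_W$-Lipschitz in each variable. For all $x$,
we have $\mathrm d_W(x)\ge\dmin>0$ and $W(x,x)>0$.
\item The signal $f$ is Lipschitz.
\end{enumerate}
The condition $W(x,x)>0$ serves only to make the network defined on every
sampled graph.

Fix $T$, $F_0$ and $F_T$. Let $\Lip_L$ be the class of all MPNNs, with arbitrary
hidden dimensions, whose message and update functions are $L$-Lipschitz. The
class $\Lip_{L,B}\subset\Lip_L$ of \cite{MLLK} also requires
$|\Phi^{(t)}(0,0)|\le B$ and $|\Psi^{(t)}(0,0)|\le B$. We write $\Lip^h_{L,B}$
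for its subclass in which all dimensions $F_t,H_t$ are at most $h$.

\subsection{Convergence}

Let $\hat\mu=\frac1N\sum_i\delta_{X_i}$. Its Wasserstein distance from $\mu$,
which we use only in dual form, is
\[
\Delta=\sup\Big\{\Big|\int g\,d(\hat\mu-\mu)\Big|\ :\ g:\chi\to\R,\ L_g\le1\Big\}.
\]
Define
\begin{equation}\label{eq:K}
a=\frac{\|W\|_\infty}{\dmin}\ge1,\qquad b=\frac{L_W}{\dmin},\qquad
\Lambda=\max\{L,L^2\},\qquad K=\Lambda^T(1+aT)(1+bT).
\end{equation}

\begin{theorem}\label{thm:conv}
For every $N\ge1$, all $X_1,\dots,X_N\in\chi$ and every $\Theta\in\Lip_L$,
\begin{equation}\label{eq:det}
\big|\Theta_G^P(\mathbf f)-\Theta_W^P(f)\big|\le KL_f\,\Delta .
\end{equation}
For independent $X_1,\dots,X_N\sim\mu$, it follows that
\begin{equation}\label{eq:conv}
\E\sup_{\Theta\in\Lip_L}\big|\Theta_G^P(\mathbf f)-\Theta_W^P(f)\big|^2
\le 9\,C_\chi K^2L_f^2\,N^{-\frac2{D_\chi+2}}.
\end{equation}
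\end{theorem}

The proof is in Appendix \ref{app:conv}.

\begin{remark}
Since $\frac2{D_\chi+2}>\frac1{D_\chi+1}$, inequality \eqref{eq:conv} implies
\eqref{eq:oldconv} for any $C'>0$, with finitely many $N$ absorbed by the term
$\mathcal O(N^{-1})$. Neither $B$ nor $\|f\|_\infty$ appears. Moreover, $K$ has
degree two in $1/\dmin$ at every depth, whereas the corresponding constant in
\cite[Remark 3.4]{MLLK} has degree $T+1$.
\end{remark}

\paragraph{Discussion and Comparison to the Earlier Proof}
The proof of \eqref{eq:oldconv} in \cite[Appendix B]{MLLK} has eighteen numbered
statements. It estimates the numerator and the denominator of each mean
separately. It therefore needs a chaining bound to keep the sampled degrees away
from zero, a minimal graph size, a separate estimate on the exceptional event,
and an integration of tail bounds. Lemma \ref{lem:mean} centers each message at
its empirical mean, so that only the degree $\mathrm d_W(x)$ of the model is
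inverted. All four steps then become unnecessary.

\subsection{Generalization}

Let $K_j$ be the constant \eqref{eq:K} of class $j$. For a data point with label
$\mathbf y$, put $Z=L_\cL K_{\mathbf y}L_{f^{\mathbf y}}\Delta$, and let
$\sigma^2=\E Z^2$. By Lemma \ref{lem:emp},
\begin{equation}\label{eq:sigma}
\sigma^2\le 9L_\cL^2\sum_{j=1}^\Gamma\gamma_j\,C_{\chi^j}K_j^2L_{f^j}^2\;
\E_{N\sim\nu}\Big[N^{-\frac2{D_{\chi^j}+2}}\Big].
\end{equation}

\begin{theorem}\label{thm:gen}
Let $m\ge1$.
\begin{enumerate}[(i)]
\item For the whole class $\Lip_L$, and hence for $\Lip_{L,B}$,
\[
\E\big[GE(\Lip_L)^2\big]\le\frac{\Gamma\|\cL\|_\infty^2}{2m}+8\sigma^2 .
\]
\item For every finite nonempty $\cH\subset\Lip_L$ that is fixed in advance,
\[
\E\big[GE(\cH)^2\big]\le\frac{\Gamma\|\cL\|_\infty^2}{2m}
+16\log(2e|\cH|)\,\frac{\sigma^2}{m}.
\]
\end{enumerate}
\end{theorem}

For networks of bounded width, the second term decays in both $m$ and $N$.

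\begin{corollary}\label{cor:width}
There is a constant $C_h$, depending only on $h,T,L,B,L_\cL,\|\cL\|_\infty$ and
$\max_j\|f^j\|_\infty$, such that
\[
\E\big[GE(\Lip^h_{L,B})^2\big]\le\frac{\Gamma\|\cL\|_\infty^2}{m}
+C_h\Big(\frac{\sigma^2}{m}\Big)^{\frac1{h+1}}.
\]
\end{corollary}

Both results are proved in Appendix \ref{app:gen}.

\paragraph{Comparison to the Original Bound}
Theorem \ref{thm:gen} recovers \eqref{eq:oldgen} in two cases. First, suppose
that $m\sigma^2\le3\cdot2^\Gamma\|\cL\|_\infty^2$. Then (i) is at most
$25\cdot2^\Gamma\|\cL\|_\infty^2/m$, and $25<8\pi$, so \eqref{eq:oldgen} holds
exactly as stated. For any given $m$, this is the case once the graphs are large
enough, which is the regime that motivates \cite{MLLK}. Second, (ii) gives
\eqref{eq:oldgen} for all $m$ and $\nu$ when the supremum runs over a finite
family, with $C=144\log(2e|\cH|)\max_jC_{\chi^j}K_j^2$. For networks stored in
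$p$ bits, this constant grows linearly in $p$. Table \ref{tab} collects the
bounds.

\begin{table}[ht]
\centering
\caption{The second term in the bounds on $\E[GE^2]$, up to constants. The first
term is of order $\Gamma\|\cL\|_\infty^2/m$ in every row.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Class & Second term & Limit on improvement\\
\midrule
Any width & $\sigma^2$ & order attained (Proposition \ref{prop:sharp})\\
Width at most $h$ & $(\sigma^2/m)^{1/(h+1)}$ &
exponent at most $2/h$ for $h\ge3$ (Proposition \ref{prop:false})\\
Finite family $\cH$ & $\log(2e|\cH|)\,\sigma^2/m$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Counterexamples}\label{sec:lower}

Both lower bounds concern the following binary task, which we call the
\emph{cube problem} with integer parameters $D$ and $N$. There are two equally
likely classes. Both use $\chi=[0,1]^D$ with the maximum metric, Lebesgue
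measure and $W\equiv1$. The signals are $f^1(x)=x$ and $f^2\equiv(2,\dots,2)$.
Every graph has $N$ nodes. The networks have one layer and a scalar output, and
\[
\cL(z,1)=\min\{1,|z|\},\qquad \cL(z,2)=\min\{1,|z-1|\}.
\]
All hypotheses of \cite{MLLK} hold, with $D_\chi=D$ and $\dmin=1$.

\begin{proposition}\label{prop:false}
Let $D=1$ and $N\ge h\ge3$. For every training set of $m$ graphs,
\[
GE(\Lip^h_{1,1})\ge\frac{m^{-1/h}}{16\,h^{h+1}N}.
\]
In particular, for $h=3$ and any fixed $N\ge3$, inequality \eqref{eq:oldgen}
fails for all large $m$, whatever the value of $C$.
\end{proposition}

The example has scalar signals and fixed dimensions, so it applies whether or
not the widths in $\Lip_{L,B}$ are regarded as fixed. It also contradicts
Theorem 2.1 in the arXiv version of \cite{MKL}. For $W\equiv1$, without noise or
sparsification, the model used there generates the same graphs.

\begin{proposition}\label{prop:sharp}
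Let $D\ge1$ and $m\le\frac12e^{N/8}$. For every training set of $m$ graphs,
\[
GE(\Lip_{1,1})\ge\tfrac1{16}(4N)^{-1/D}.
\]
\end{proposition}

For $D\ge3$, Lemma \ref{lem:dyadic} gives $\sigma^2=\mathcal O(N^{-2/D})$ in the
cube problem. So the term $\sigma^2$ in Theorem \ref{thm:gen}(i) has the correct
order there, even with exponentially many training graphs. Both propositions are
proved in Appendix \ref{app:lower}.

\section{Conclusion}

Uniform convergence of MPNNs with mean aggregation follows from an estimate for
weighted means, an induction over the layers, and a variance computation. The
qualitative conclusion of \cite{MLLK} stands: a training set whose size does not
depend on the complexity of the network suffices if its graphs are large enough.
However, the gain from large graphs cannot be multiplied by $1/m$ uniformly over
all Lipschitz networks. For width $h\ge3$, the best exponent in Corollary
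\ref{cor:width} lies between $1/(h+1)$ and $2/h$. We have not determined it.

\begin{thebibliography}{DGVW10}
\small

\bibitem[APSS17]{APSS}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart.
Importance sampling: intrinsic dimension and computational cost.
\emph{Statistical Science}, 32(3):405--431, 2017.

\bibitem[BLG14]{BLG}
E.~Boissard and T.~Le~Gouic.
On the mean speed of convergence of empirical and occupation measures in
Wasserstein distance.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 50(2):539--563, 2014.

\bibitem[CKTV24]{CKTV}
M.~Cordonnier, N.~Keriven, N.~Tremblay, and S.~Vaiter.
Convergence of message-passing graph neural networks with generic aggregation on
large random graphs. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[DGVW10]{DGVW}
L.~D\"umbgen, S.~A. van~de~Geer, M.~C. Veraar, and J.~A. Wellner.
Nemirovski's inequalities revisited.
\emph{Amer. Math. Monthly}, 117(2):138--160, 2010.

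\bibitem[Dud69]{Dud}
R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence.
\emph{Ann. Math. Statist.}, 40(1):40--50, 1969.

\bibitem[GJJ20]{GJJ}
V.~Garg, S.~Jegelka, and T.~Jaakkola.
Generalization and representational limits of graph neural networks.
In \emph{ICML}, 2020.

\bibitem[Hoe63]{Hoe}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[KBV20]{KBV}
N.~Keriven, A.~Bietti, and S.~Vaiter.
Convergence and stability of graph convolutional networks on large random
graphs. In \emph{NeurIPS}, 2020.

\bibitem[KT59]{KT}
A.~N. Kolmogorov and V.~M. Tikhomirov.
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.

\bibitem[KV26]{KV}
N.~Keriven and Y.~Viegas.
A theory of inductive node-level generalization from a single large graph.
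arXiv:2611.30937, 2026.

\bibitem[Lev23]{Lev}
R.~Levie. A graphon-signal analysis of graph neural networks.
arXiv:2305.15987, 2023.

\bibitem[LMDV25]{LMDV}
E.~Levin, Y.~Ma, M.~D\'iaz, and S.~Villar.
On transferring transferability: towards a theory for size generalization.
arXiv:2505.23599, 2025.

\bibitem[LUZ21]{LUZ}
R.~Liao, R.~Urtasun, and R.~Zemel.
A PAC-Bayesian approach to generalization bounds for graph neural networks.
In \emph{ICLR}, 2021.

\bibitem[MKL25]{MKL}
S.~Maskey, G.~Kutyniok, and R.~Levie.
Generalization bounds for message passing networks on mixture of graphons.
\emph{SIAM J. Math. Data Sci.}, 7(2):802--825, 2025. arXiv:2404.03473.

\bibitem[MLLK22]{MLLK}
S.~Maskey, R.~Levie, Y.~Lee, and G.~Kutyniok.
Generalization analysis of message passing neural networks on large random
graphs. arXiv:2202.00645, 2022.

\bibitem[RJL24]{RJL}
L.~Rauchwerger, S.~Jegelka, and R.~Levie.
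Generalization, expressivity, and universality of graph neural networks on
attributed graphs. arXiv:2411.05464, 2024.

\bibitem[STH18]{STH}
F.~Scarselli, A.~C. Tsoi, and M.~Hagenbuchner.
The Vapnik--Chervonenkis dimension of graph and recursive neural networks.
\emph{Neural Networks}, 108:248--259, 2018.

\bibitem[WB19]{WB}
J.~Weed and F.~Bach.
Sharp asymptotic and finite-sample rates of convergence of empirical measures in
Wasserstein distance. \emph{Bernoulli}, 25(4A):2620--2648, 2019.

\bibitem[WVN+26]{WVN}
S.~Wittig, A.~Vasileiou, R.~R. Nerem, T.~Stoll, F.~Geerts, Y.~Wang, and
C.~Morris. Which algorithms can graph neural networks learn?
arXiv:2602.13106, 2026.

\bibitem[XM12]{XM}
H.~Xu and S.~Mannor. Robustness and generalization.
\emph{Machine Learning}, 86:391--423, 2012.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Definitions and Notation}

The oscillation of $u:\chi\to\R^H$ is $\osc(u)=\sup_{y,y'}|u(y)-u(y')|$. It is
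at most $L_u$, because $\chi$ has diameter at most $1$. Applying the definition
of $\Delta$ to each coordinate gives
\begin{equation}\label{eq:dual}
\Big|\int u\,d(\hat\mu-\mu)\Big|\le L_u\,\Delta .
\end{equation}
We call $X_1,\dots,X_N$ the nodes and write $\hat f^{(t)}(X_i)=\mathbf f_i^{(t)}$.
This is consistent, since coinciding points carry equal features. At a node $x$,
the graph aggregates by
\[
\hat A_xu=\frac{\int W(x,y)u(y)\,d\hat\mu(y)}{\int W(x,y)\,d\hat\mu(y)} .
\]
Both $A_x$ and $\hat A_x$ are averages with respect to probability measures.

For a random variable $Y$ we write $\|Y\|_2=(\E Y^2)^{1/2}$. Given the labels
and the graph sizes, each supremum whose expectation we take is a supremum of
continuous functions of the nodes, and so it is measurable.

\section{Convergence Analysis}\label{app:conv}

\subsection{Preparation}

The first lemma describes how a weighted mean changes with the base point and
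with the measure.

\begin{lemma}\label{lem:mean}
Let $u:\chi\to\R^H$ be Lipschitz. Then
\begin{align*}
|A_xu-A_{x'}u|&\le b\osc(u)\,d(x,x')&&\text{for all }x,x'\in\chi,\\
|A_xu-\hat A_xu|&\le\big(aL_u+b\osc(u)\big)\Delta&&\text{for every node }x.
\end{align*}
\end{lemma}

\begin{proof}
If $c$ is any average of $u$, then $|u-c|\le\osc(u)$ everywhere, and
\[
\mathrm d_W(x)\,(A_xu-c)=\int W(x,\cdot)\,(u-c)\,d\mu .
\]
For $c=A_{x'}u$, subtract $\int W(x',\cdot)(u-c)\,d\mu=0$ from the right-hand
side. The result has norm at most $L_Wd(x,x')\osc(u)$. For $c=\hat A_xu$,
subtract $\int W(x,\cdot)(u-c)\,d\hat\mu=0$ and apply \eqref{eq:dual}. The
function $W(x,\cdot)(u-c)$ has Lipschitz constant at most
$\|W\|_\infty L_u+L_W\osc(u)$. In both cases, divide by
$\mathrm d_W(x)\ge\dmin$.
\end{proof}

Next, suppose that $n$ independent trials have $J$ possible outcomes, with
probabilities $p_k$ and observed frequencies $\hat p_k$. The Cauchy--Schwarz
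inequality gives
\begin{equation}\label{eq:freq}
\E\Big(\sum_{k=1}^J|\hat p_k-p_k|\Big)^2
\le J\sum_{k=1}^J\frac{p_k(1-p_k)}{n}\le\frac Jn .
\end{equation}

\begin{lemma}\label{lem:emp}
We have $\|\Delta\|_2\le3\sqrt{C_\chi}\,N^{-1/(D_\chi+2)}$.
\end{lemma}

\begin{proof}
For $0<r\le1$, take a cover as in (A1), and let $\pi_r$ send each point to the
center of the first ball that contains it. Let $g$ be $1$-Lipschitz. After
subtracting a constant we have $|g|\le1$. Also $|g-g\circ\pi_r|\le r$. Summing
over the centers $z$, we obtain
\[
\Delta\le2r+\sum_z\big|(\hat\mu-\mu)(\pi_r^{-1}\{z\})\big| .
\]
By \eqref{eq:freq}, $\|\Delta\|_2\le2r+(C_\chi r^{-D_\chi}/N)^{1/2}$. Choose
$r=N^{-1/(D_\chi+2)}$ and use $C_\chi\ge1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}

We follow three numbers through the layers:
\[
\omega_t=\osc(f^{(t)}),\qquad \ell_t=L_{f^{(t)}},\qquad
\eta_t=\max_i\big|f^{(t)}(X_i)-\hat f^{(t)}(X_i)\big| .
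\]
Initially $\omega_0\le\ell_0=L_f$ and $\eta_0=0$. Fix $t<T$, and let
$u_x(y)=\Phi^{(t+1)}(f^{(t)}(x),f^{(t)}(y))$. As a function of $(x,y)$, this has
oscillation at most $L\omega_t$ and is $L\ell_t$-Lipschitz in each variable. For
nodes $x,y$, define $\hat u_x(y)$ in the same way from $\hat f^{(t)}$, so that
$|u_x(y)-\hat u_x(y)|\le L\eta_t$. Since $A_x$ and $\hat A_x$ are averages,
these facts and Lemma \ref{lem:mean} give
\begin{align*}
|A_xu_x-A_{x'}u_{x'}|&\le L\omega_t,\\
|A_xu_x-A_{x'}u_{x'}|&\le|A_{x'}(u_x-u_{x'})|+|A_xu_x-A_{x'}u_x|
\le L(\ell_t+b\omega_t)\,d(x,x'),\\
|A_xu_x-\hat A_x\hat u_x|&\le|\hat A_x(u_x-\hat u_x)|+|A_xu_x-\hat A_xu_x|
\le L\big(\eta_t+(a\ell_t+b\omega_t)\Delta\big),
\end{align*}
where $x$ is a node in the last line. The next features are
$\Psi^{(t+1)}(f^{(t)}(x),A_xu_x)$ on the model and
$\Psi^{(t+1)}(\hat f^{(t)}(x),\hat A_x\hat u_x)$ on the graph. As $\Psi^{(t+1)}$
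is $L$-Lipschitz for the maximum norm,
\[
\omega_{t+1}\le\Lambda\omega_t,\qquad
\ell_{t+1}\le\Lambda(\ell_t+b\omega_t),\qquad
\eta_{t+1}\le\Lambda\big(\eta_t+(a\ell_t+b\omega_t)\Delta\big).
\]
By induction,
\[
\omega_t\le\Lambda^tL_f,\qquad
\ell_t\le\Lambda^tL_f(1+bt),\qquad
\eta_t\le\Lambda^tL_f\,at(1+bt)\,\Delta .
\]
The step for $\eta_t$ uses $a(t+1)(1+bt)+b\le a(t+1)(1+b(t+1))$, which holds
because $a\ge1$. Finally, by \eqref{eq:dual},
\[
\big|\Theta_G^P(\mathbf f)-\Theta_W^P(f)\big|
=\Big|\int\hat f^{(T)}d\hat\mu-\int f^{(T)}d\mu\Big|
\le\eta_T+\ell_T\Delta\le KL_f\Delta .
\]
This is \eqref{eq:det}. Its right-hand side does not involve $\Theta$, so Lemma
\ref{lem:emp} gives \eqref{eq:conv}. \qed

\section{Generalization Analysis}\label{app:gen}

\subsection{Proof of Theorem \ref{thm:gen}}

We regard a data point as the tuple $z=(\mathbf y,N,X_1,\dots,X_N)$. Write $P$
for the expectation over $z$, and $P_m$ for the average over the training points
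$z_1,\dots,z_m$. Split the loss as
\[
\cL(\Theta_G^P(\mathbf f),\mathbf y)=c_\Theta(\mathbf y)+r_\Theta(z),
\qquad\text{where } c_\Theta(j)=\cL\big(\Theta^P_{W^j}(f^j),j\big).
\]
Then $0\le c_\Theta\le\|\cL\|_\infty$, and $|r_\Theta|\le Z$ by \eqref{eq:det}.
Let $\hat\gamma_j$ be the class frequencies in the training set. We have
\[
|(P_m-P)c_\Theta|
=\Big|\sum_j(\hat\gamma_j-\gamma_j)\big(c_\Theta(j)-\tfrac12\|\cL\|_\infty\big)\Big|
\le\tfrac12\|\cL\|_\infty\sum_j|\hat\gamma_j-\gamma_j| .
\]
By \eqref{eq:freq} and $(s+t)^2\le2s^2+2t^2$, every $\cH\subset\Lip_L$ satisfies
\begin{equation}\label{eq:split}
\E\big[GE(\cH)^2\big]\le\frac{\Gamma\|\cL\|_\infty^2}{2m}
+2\,\E\sup_{\Theta\in\cH}\big|(P_m-P)r_\Theta\big|^2 .
\end{equation}

(i) For every $\Theta$ we have $|(P_m-P)r_\Theta|\le P_mZ+PZ$, and
$\|P_mZ+PZ\|_2\le2\sigma$. Insert this into \eqref{eq:split}.

(ii) Let $z_1',\dots,z_m'$ be an independent copy of the training set, let
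$\epsilon_1,\dots,\epsilon_m$ be independent uniform signs, and put
$V_\Theta=\frac1m\sum_i\epsilon_ir_\Theta(z_i)$. By Jensen's inequality and
symmetry,
\[
\E\max_{\Theta\in\cH}|(P_m-P)r_\Theta|^2
\le\E\max_{\Theta\in\cH}\Big|\frac1m\sum_i\epsilon_i
\big(r_\Theta(z_i)-r_\Theta(z_i')\big)\Big|^2
\le4\,\E\max_{\Theta\in\cH}V_\Theta^2 .
\]
Condition on the training set and let $v=m^{-2}\sum_iZ(z_i)^2$. If $v=0$, all
$V_\Theta$ vanish. Otherwise Hoeffding's inequality (Theorem \ref{thm:hoeff})
and a union bound give
\[
\E_\epsilon\max_{\Theta\in\cH}V_\Theta^2
\le\int_0^\infty\min\big\{1,\,2|\cH|e^{-s/(2v)}\big\}\,ds=2v\log(2e|\cH|).
\]
Since $\E v=\sigma^2/m$, the claim follows from \eqref{eq:split}. \qed

\subsection{Proof of Corollary \ref{cor:width}}

The constants $R,c_1,c_2$ below depend only on the quantities listed in the
corollary. If $\sigma=0$, use Theorem \ref{thm:gen}(i). If $\sigma^2>m$, use
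$GE\le\|\cL\|_\infty$. Otherwise, let
$\varepsilon=(\sigma^2/m)^{1/(2h+2)}\in(0,1]$.

Each message or update function maps a vector of norm $s$ to one of norm at most
$B+Ls$, and averaging preserves norm bounds. Hence, on all graphs and for all
networks in $\Lip^h_{L,B}$, these functions are evaluated only on cubes
$[-R,R]^q$ with $q\le2h$. For each of the finitely many choices of dimensions,
apply Theorem \ref{thm:KT} to every coordinate of every message and update
function. Select one network of the class from each product of balls that
contains one. This gives a finite $\cH\subset\Lip^h_{L,B}$ with
$\log(2e|\cH|)\le c_1\varepsilon^{-2h}$. Every network of the class has a
representative in $\cH$ whose functions differ from its own by at most
$2\varepsilon$ on the cubes.

On any sampled graph, let $\delta_t$ be the largest difference between the
features of these two networks in layer $t$. Then $\delta_0=0$ and
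$\delta_{t+1}\le\Lambda\delta_t+2(1+L)\varepsilon$. Since the loss is Lipschitz,
$GE(\Lip^h_{L,B})\le GE(\cH)+c_2\varepsilon$. Theorem \ref{thm:gen}(ii) now
yields
\[
\E\big[GE(\Lip^h_{L,B})^2\big]\le\frac{\Gamma\|\cL\|_\infty^2}{m}
+32c_1\varepsilon^{-2h}\frac{\sigma^2}{m}+2c_2^2\varepsilon^2 .
\]
The last two terms add up to $(32c_1+2c_2^2)(\sigma^2/m)^{1/(h+1)}$. \qed

\section{Details on the Counterexamples}\label{app:lower}

Given $1$-Lipschitz maps $\phi:\R^D\to[0,1]^H$ and $\psi:\R^H\to[0,1]$, consider
the one-layer network
\[
\Phi(x,y)=\phi(y),\qquad \Psi(x,u)=\max\{\psi(u),\,x_1-1\}.
\]
It belongs to $\Lip_{1,1}$. On a graph of class $2$, its output is $1$ and its
loss is $0$. On a graph of class $1$, its output and its loss both equal
$\psi(U)$, where $U=\frac1N\sum_{n}\phi(X_n)$. Fix a training set. If
$\psi(U)=0$ on all of its graphs of class $1$, then $R_{\rm emp}=0$, and so
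\begin{equation}\label{eq:lower}
GE\ge\tfrac12\,\E\,\psi(U),
\end{equation}
where the expectation is over a new graph of class $1$. We use the $1$-Lipschitz
function $\rho(u,S)=\min\{1,\operatorname{dist}(u,S)\}$, with
$\rho(u,\emptyset)=1$.

\subsection{Proof of Proposition \ref{prop:false}}

Take $H=h$ and
\[
\phi_k(y)=\min\Big\{\frac1h,\ \max\Big\{0,\ y-\frac{k-1}h\Big\}\Big\},
\qquad k=1,\dots,h .
\]
Let $S$ be the set of values of $U$ on the training graphs of class $1$, so that
$|S|\le m$. Put $\psi=\rho(\cdot,S)$.

For a new graph, let $E$ be the event that $X_k\in[\frac{k-1}h,\frac kh]$ for
$k=1,\dots,h$. It has probability $h^{-h}$, and on $E$
\[
NU_k=\Big(X_k-\frac{k-1}h\Big)+\frac{h-k}h+\sum_{n>h}\phi_k(X_n).
\]
Thus, given $E$ and $X_{h+1},\dots,X_N$, the vector $U$ is uniform on a cube of
side $1/(hN)$ in $\R^h$. Let $r=m^{-1/h}/(4hN)$. The points within distance $r$
of $S$ occupy a fraction at most $m(2rhN)^h=2^{-h}\le\frac12$ of that cube.
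Hence $\E\,\psi(U)\ge h^{-h}r/2$, and \eqref{eq:lower} gives the stated bound.

For $h=3$ this reads $GE^2\ge(1296N)^{-2}m^{-2/3}$, while the right-hand side of
\eqref{eq:oldgen} is a constant divided by $m$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Let $S_i$ be the set of node features of the $i$-th training graph. Take $H=m$
and
\[
\phi_i(y)=\rho(y,S_i),\qquad \psi(u)=\min\{1,|u_1|,\dots,|u_m|\}.
\]
If the $i$-th training graph has class $1$, then $U_i=0$ on it, and hence
$\psi(U)=0$.

Let $r=\frac12(4N)^{-1/D}$. A uniform point of $[0,1]^D$ lies within distance
$r$ of $S_i$ with probability at most $N(2r)^D=\frac14$. By Theorem
\ref{thm:hoeff}, the probability that at least half of the nodes of a new graph
do so is at most $e^{-N/8}$. So, with probability at least
$1-me^{-N/8}\ge\frac12$, we have $U_i\ge r/2$ for all $i$. Hence
$\E\,\psi(U)\ge r/4$, and \eqref{eq:lower} completes the proof. \qed

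\subsection{The Matching Upper Bound}

The following known refinement of Lemma \ref{lem:emp} (see \cite{Dud,BLG,WB}) is
needed only for the comparison after Proposition \ref{prop:sharp}.

\begin{lemma}\label{lem:dyadic}
If $D=D_\chi>2$, then
$\|\Delta\|_2\le\big(4+\frac{2\sqrt{C_\chi}}{1-2^{1-D/2}}\big)N^{-1/D}$.
\end{lemma}

\begin{proof}
Let $n=\lfloor D^{-1}\log_2N\rfloor$. Let $q_0:\chi\to\chi$ be constant, and for
$k\ge1$ let $q_k=\pi_{2^{-k}}$ be as in the proof of Lemma \ref{lem:emp}. Define
$p_n=q_n$ and $p_{k-1}=q_{k-1}\circ p_k$. For $1$-Lipschitz $g$,
\[
g=g\circ p_0+(g-g\circ p_n)+\sum_{k=1}^n(g-g\circ q_{k-1})\circ p_k .
\]
The first term is constant, and the second is bounded by $2^{-n}$. The $k$-th
summand is bounded by $2^{1-k}$ and is constant on each of the at most
$C_\chi2^{kD}$ fibers of $p_k$. These fibers do not depend on $g$, so
\eqref{eq:freq} gives
\[
\|\Delta\|_2\le2^{1-n}+\sum_{k=1}^n2^{1-k}\big(C_\chi2^{kD}/N\big)^{1/2}.
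\]
Sum the geometric series and use $\frac12N^{1/D}\le2^n\le N^{1/D}$.
\end{proof}

\section{Background Results}

We quote two classical theorems. Neither is used for Theorem \ref{thm:conv},
Theorem \ref{thm:gen}(i) or Proposition \ref{prop:false}.

\begin{theorem}[Hoeffding \cite{Hoe}]\label{thm:hoeff}
Let $Y_1,\dots,Y_n$ be independent, with $Y_i\in[\alpha_i,\beta_i]$. Then, for
$s>0$,
\[
\mathbb P\Big(\sum_i(Y_i-\E Y_i)\ge s\Big)
\le\exp\Big(-\frac{2s^2}{\sum_i(\beta_i-\alpha_i)^2}\Big).
\]
\end{theorem}

\begin{theorem}[Kolmogorov and Tikhomirov \cite{KT}]\label{thm:KT}
For $q\in\mathbb N$ and $L,B,R>0$ there is a constant $c$ with the following
property. For every $0<\varepsilon\le1$, the set of $L$-Lipschitz functions
$g:[-R,R]^q\to\R$ with $|g(0)|\le B$ is covered by at most
$\exp(c\,\varepsilon^{-q})$ balls of radius $\varepsilon$ in the supremum norm.
\end{theorem}

\end{document}
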